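# Learning Every Weighted Finite Automaton over the Max-Plus Semiring: Termination and Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okudono, Waga, Sekiyama and Hasuo proved that their L\*-style algorithm terminates on max-plus automata whose entries are all rational and different from $-\infty$. We give a learner that needs neither assumption. For a target with $N$ entries it issues $O(N^2\log\ell)$ queries, whatever the weights are, where $\ell$ is the length of the longest counterexample. The learner is effective for all weights in $\mathbb Q\cup\{-\infty\}$ and for almost all real weights. A non-effective version covers all real weights. Arithmetic on the answers cannot cover them all: we construct an integer-valued max-plus language that no automaton with rational weights recognizes. The factor $\log\ell$ is necessary for every learner, and the whole bound is optimal among learners that ask only for the weights of counterexamples.

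## 1 Introduction

**Background.** Angluin's L\* algorithm [1] infers a finite automaton by querying a black box. Its weighted versions work over fields [4] and principal ideal domains [9]. Over the max-plus semiring $\mathbb R_{\max}$, the task for a weighted finite automaton (WFA) is the following.

**Problem 1 (active WFA learning).** A language $f\colon\Sigma^*\to\mathbb R_{\max}$ is recognized by an unknown WFA. A *membership query* on $w$ returns $f(w)$. An *equivalence query* on a hypothesis WFA $B$ either confirms $f_B=f$ or returns a *counterexample*, a word on which they differ. Find a WFA that recognizes $f$.

**Termination over the Max-Plus Semiring.** Okudono et al. [14] keep a Hankel table both row- and column-closed. Their hypotheses are *faithful*: they agree with all earlier membership answers. Their main theorem gives termination when every entry of the target lies in $\mathbb Q$. It excludes missing transitions and irrational weights, and it states no bound on the number of queries.

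They also exhibit a target on which their algorithm diverges, because the states of a hypothesis must be Hankel rows. Two of their open problems are to handle $-\infty$ and to lift this restriction on states.

**Outline of Our Algorithm.** A finite answer $f(w)$ is the weight of an optimal path. It therefore gives a linear equation in the unknown entries, although we do not know which equation. We keep all possible systems of such equations and let them vote. A correct system is extended at most $N$ times, so the size of the weights plays no role. The same observation describes every target by finitely many integers and finitely many of its own values. This gives termination even though there are uncountably many targets.

**Contributions.** Let the target have $n$ states, and put $N=|\Sigma|n^2+2n$.

- We give a learner with faithful hypotheses that terminates on every max-plus WFA after $O(N^2\log\ell)$ queries (§3, §5). It is effective for all weights in $\mathbb Q\cup\{-\infty\}$ and, for each placement of $-\infty$, for almost all real weights.
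- On the class of [14], with shortest counterexamples, its number of queries is polynomial in the bit size of the target (§5.4).
- We construct an integer-valued language that requires irrational weights (§4). No learner that obtains its weights by field operations on the answers can learn it.
- We prove a lower bound of $\Omega(N\log\ell)$ for all deterministic learners. It becomes $\Omega(N^2\log\ell)$ if membership queries are asked only on counterexamples, as in our learner for rational weights (§6).

Our bounds count queries, not time, and a hypothesis may have size exponential in $\ell$. Polynomial time is not expected, since nondeterministic finite automata are a cryptographically hard special case [2]. Appendix A gives two supplements: a class with $-\infty$ on which the unmodified algorithm of [14] terminates, and a learner of minimal WFAs for integer weights.

**Notations.** Arithmetic symbols have their usual meaning, and $\max\emptyset=-\infty$. We write $|w|_\sigma$ for the number of occurrences of $\sigma$ in $w$, and $\Sigma^{\le L}$ for the set of words of length at most $L$.

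**Related Work.** Daviaud and Johnson [6] characterize, over any semiring, the languages for which a hypothesis built on Hankel rows can be correct. Pasti et al. [15] learn deterministic WFAs. Ferreira, Batz and Silva [7] replace tables by constraint solving; see §3.3.

We use two classical tools. One is identification by enumeration [8]. The other is weighted voting [11], in the form where an erring voter splits into lighter copies, as in Auer and Long [3]. Our bound has the same shape as that of Maass and Turán for halfspaces over a grid [13].

Section 4 concerns the *Fatou property*: whether a language with values in a subsemiring has a WFA over that subsemiring. It holds for the nonpositive part of the max-plus semiring [10, 12]. It fails for $\mathbb Q_{\ge0}\subseteq\mathbb R_{\ge0}$ with the usual operations, by a classical example that also involves the golden ratio [5]. We know of no earlier counterexample for $\mathbb Q_{\max}\subseteq\mathbb R_{\max}$.

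## 2 Preliminaries

### 2.1 The Max-Plus Semiring

The semiring $\mathbb R_{\max}$ is $\mathbb R\cup\{-\infty\}$, with $\max$ as its addition and $+$ as its multiplication. For an additive subgroup $V$ of $\mathbb R$, we write $V_{\max}=V\cup\{-\infty\}$.

### 2.2 Weighted Automata

**Definition 2 (WFA).** A *WFA* with $d$ states is a tuple $A=(\Sigma,\alpha,\beta,(A_\sigma)_{\sigma\in\Sigma})$, where $\alpha,\beta\in\mathbb R_{\max}^d$ and $A_\sigma\in\mathbb R_{\max}^{d\times d}$. A *path* on $w=w_1\cdots w_k$ is a sequence of states $q_0,\dots,q_k$. Its weight is
$$\alpha(q_0)+\sum_{i=1}^k A_{w_i}(q_{i-1},q_i)+\beta(q_k).$$
The largest weight of a path on $w$ is $f_A(w)$. Languages of the form $f_A$ are called *recognizable*.

Recognizable languages are closed under pointwise maximum (disjoint union), under pointwise sum (product), and under restriction to a regular set.

A $d$-state WFA has $N_d=|\Sigma|d^2+2d$ entries. We collect them in a vector $x_A\in\mathbb R_{\max}^{N_d}$.

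**Definition 3 (count vector).** The *count vector* $c\in\mathbb N^{N_d}$ of a path records how often the path uses each entry. The set of count vectors of all paths on $w$ is $C_d(w)$.

The set $C_d(w)$ does not depend on the weights. With $\langle c,x\rangle=\sum_{i:c_i\ne0}c_ix_i$, we have
$$f_A(w)=\max_{c\in C_d(w)}\langle c,x_A\rangle,\qquad |C_d(w)|\le(\ell+1)^{N_d}\quad\text{if }\ell\ge\max(1,|w|).\tag{1}$$

## 3 WFA Learning by Sketches

### 3.1 Sketches and Soundness

**Definition 4 (sketch).** A *$d$-sketch* is a list $E=((c_1,y_1),\dots,(c_r,y_r))$, where the $c_i\in\mathbb N^{N_d}$ are linearly independent and the $y_i$ are real. In particular $r\le N_d$.

Let $U_E$ be the $\mathbb Q$-span of the $c_i$, and let $y_E\colon U_E\to\mathbb R$ be the $\mathbb Q$-linear map with $y_E(c_i)=y_i$. The *prediction* of $E$ is
$$g_E(w)=\max\{y_E(c)\mid c\in C_d(w)\cap U_E\}.$$
The sketch is *sound* for a $d$-state WFA $A$ if $\langle c_i,x_A\rangle=y_i$ for all $i$.

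**Lemma 5 (extension).** *Let $E$ be sound for $A$, and suppose $g_E(w)\ne f_A(w)$. Then $f_A(w)$ is finite, and for some $c\in C_d(w)\setminus U_E$, appending $(c,f_A(w))$ to $E$ gives a sound sketch.*

*Proof.* The support of a vector in $U_E$ lies in the union of the supports of the $c_i$, and $x_A$ is finite there. Hence $y_E(c)=\langle c,x_A\rangle$ for all $c\in C_d(w)\cap U_E$. By (1), $g_E(w)\le f_A(w)$, and by assumption the inequality is strict. So $f_A(w)$ is finite, and the count vector $c$ of an optimal path on $w$ lies outside $U_E$. It satisfies $\langle c,x_A\rangle=f_A(w)$. ∎

**Theorem 6 (finite determination).** *If $f$ is recognized with $d$ states, then $f=g_E$ for a $d$-sketch of the form $E=((c_1,f(w_1)),\dots,(c_r,f(w_r)))$.*

*Proof.* The empty sketch is sound. Apply Lemma 5 as long as $g_E\ne f$. This can happen at most $N_d$ times. ∎

### 3.2 The Learning Algorithm

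**Definition 7 (candidate).** A *candidate* consists of a finite set of words and a map that turns any weights of these words into a WFA. It is *available* once all its words have been queried. We then identify it with the resulting WFA.

The algorithm is parametrized by one of three countable lists of candidates. None of them depends on the target.

- $\mathcal L_{\mathbb Q}$ lists all WFAs over $\mathbb Q_{\max}$ in order of bit size, with every entry written out. It is used only for $\mathbb Q_{\max}$-valued targets.
- $\mathcal L_{\rm lin}$ lists all WFAs whose entries are $-\infty$ or formal expressions $\lambda_0+\sum_i\lambda_if(w_i)$ with rational $\lambda_i$. An expression is read as $-\infty$ if one of its $f(w_i)$ is $-\infty$.
- $\mathcal L_{\rm all}$ lists all tuples $(d;(c_1,w_1),\dots,(c_r,w_r))$. Fix, once and for all, one WFA for each recognizable language. If $E=((c_i,f(w_i)))_i$ is a $d$-sketch and $g_E$ is recognizable, the tuple yields the WFA fixed for $g_E$. Otherwise it yields a WFA for the constant $-\infty$. This list is not effective.

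A *pool* is a finite multiset of $d$-sketches, each with a positive *mass*. Its *vote* $v(w)$ is the prediction on $w$ with the greatest total mass. Ties go to the larger value.

**Algorithm 1.**

1. Set $d\leftarrow1$ and $L\leftarrow1$. Let the pool consist of the empty sketch, with mass $1$.
2. For $t=1,2,\dots$, perform Lines 3–8, which form one *round*.
3. Ask a membership query on the $t$-th word of $\Sigma^*$. Skip this line for $\mathcal L_{\mathbb Q}$.
4. If one of the first $t$ candidates is available and faithful, **Submit** the first such candidate.
5. **Submit** a faithful WFA that agrees with the vote on all unqueried words of $\Sigma^{\le L}$. Let $w$ be the counterexample.
6. If $|w|\le L$, call **Update**$(w)$.
7. If $|w|>L$, set $L\leftarrow2|w|$.
8. If the pool is empty, double $d$ and reset the pool to the empty sketch with mass $1$.

**Submit**$(B)$ asks an equivalence query on $B$. If $B$ is confirmed, the algorithm halts and returns it. Otherwise it asks a membership query on the counterexample.

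**Update**$(w)$ removes every sketch $E$ with $g_E(w)\ne f(w)$. If $f(w)$ is finite, a removed sketch of mass $\mu$ is replaced by its extensions by $(c,f(w))$, one for each $c\in C_d(w)\setminus U_E$. Each extension receives mass $\mu/(2|C_d(w)|)$.

Line 5 prescribes finitely many values, so a prefix tree with suitable final weights and transitions of weight $0$ meets its requirement. We use this tree for $\mathcal L_{\rm lin}$ and $\mathcal L_{\rm all}$. For $\mathcal L_{\mathbb Q}$ we use the first WFA of the list that meets the requirement.

### 3.3 Comparison with Other WFA Learning Algorithms

The states of our hypotheses are not Hankel rows, so the obstructions of [6, 14] do not apply.

The algorithm of [7] also avoids Hankel rows. It returns a minimal WFA if it terminates. Termination is proved there under a chain condition that covers finite semirings, and completeness for the tropical semiring is left open. Appendix A.2 gives a complete learner for that case.

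For rational weights, termination alone already follows from enumeration [8], and halving over descriptions gives query bounds that grow with the bit size of the weights. What is new in that case is the weight-independent bound and its optimality. For real weights, the targets cannot be enumerated, and Theorem 6 is what makes termination possible.

## 4 Non-Termination of Arithmetic Learners

**Theorem 8.** *There is a recognizable language $f^\star\colon\Sigma^*\to\mathbb Z_{\max}$ that no WFA over $\mathbb Q_{\max}$ recognizes.*

Consequently, a learner fails on $f^\star$ if it forms its weights from rational constants and oracle answers by field operations.

Let $\theta=(\sqrt5-1)/2$, so that $\theta^2+\theta=1$. A word is *well-formed* if it has the shape
$$z_1\iota_1\cdots z_k\iota_k\ \#\,\mathtt c^{p_2}\cdots\#\,\mathtt c^{p_m}\qquad(k\ge1,\ m\ge2),$$
where $z_i\in\{a,\bar a,b,\bar b\}^*$ and $\iota_i\in\{0,1\}$. For such a word put
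$$\mu_i=|z_i|_a-|z_i|_{\bar a},\quad \nu_i=|z_i|_b-|z_i|_{\bar b},\quad q=\sum_i\nu_i,\quad j=\sum_i\iota_i,\quad r=j/k.$$
Also put $p_0=k$, $p_1=j$ and $p_{m+1}=p_{m+2}=0$. Define
$$G=\max_i(\mu_i+\iota_iq)+\Bigl|\sum_i\mu_i\Bigr|,\qquad \Delta=\sum_{i=0}^m|p_i-p_{i+1}-p_{i+2}|,$$
$$g=G+\Delta+\max(0,|q|-k)+2\max_i|\nu_i|-2,\qquad f^\star=\max(g,\theta q).$$
On all other words, $f^\star=-\infty$.

**Lemma 9.** *The language $f^\star$ is recognizable, and $g\ge\theta q$ whenever $q\ne0$. In particular, $f^\star$ takes values in $\mathbb Z_{\max}$.*

*Proof.* The well-formed words form a regular set, so it suffices to recognize $\theta q$ and each summand of $g$.

A linear combination of letter counts is computed with one state. This covers $\theta q$ and, after taking maxima, $|\sum_i\mu_i|$ and $\max(0,|q|-k)$. For $\max_i(\mu_i+\iota_iq)$, guess a bit at the start, and then guess a block followed by that bit. For $\max_i|\nu_i|$, guess a block and a sign. For $\Delta$, guess a sign for each summand. Each $p_i$ occurs in at most three consecutive summands, so only three signs need to be remembered at a time.

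For the inequality, let $\delta_i=\theta p_i-p_{i+1}$. Then $\delta_{m+1}=0$ and
$$\delta_i=-\theta\delta_{i+1}+\theta(p_i-p_{i+1}-p_{i+2}).$$
Hence
$$k\,|\theta-r|=|\delta_0|\le\Delta.\tag{2}$$
Since $|\theta-r|\le1$, it follows that
$$|\theta-r|\,|q|\le\Delta+\max(0,|q|-k).$$
A maximum is at least an average, so $G\ge rq$. If $q\neq0$, then $2\max_i|\nu_i|-2\ge0$. Adding these three inequalities gives $g\ge\theta q$. ∎

**Lemma 10.** *No WFA over $\mathbb Q_{\max}$ recognizes $f^\star$.*

*Proof.* Suppose that $B$ does, with $d$ states. Let $P=d!$. Choose a positive integer $D$ such that every finite-weight cycle of length at most $d$ has its mean weight in $\frac1D\mathbb Z$.

Fix an integer $M\ge1$. Let $F_0=0,\ F_1=1,\dots$ be the Fibonacci numbers. Take $p_i=F_{m+1-i}$ for $0\le i\le m$, with $m$ so large that $k=p_0\ge\max(2D,P)\,M$. Choose any bits $\iota_i$ with sum $j=p_1$. Then $\Delta=1$, and (2) gives $|\theta-r|\le1/M$.

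Let every block $z_i$ be $a^T\bar a^Tb^T\bar b^T$. The resulting word has $g=-1$ and $q=0$, so $B$ has a path of weight $0$ on it.

Cut each run $a^T$ and each run $b^T$ into segments of length $d$. The path contains a cycle inside each segment. There are finitely many cycles of length at most $d$. So for large $T$, each run has one cycle that occurs in at least $Pk$ of its segments. Let $s_i$ and $t_i$ be the means of these cycles for the $a$-run and the $b$-run of $z_i$.

Let $x,y\in\{-k,\dots,k\}^k$. By deleting or repeating these cycles we obtain a word $w_{x,y}$ with $\mu=Px$ and $\nu=Py$, and a path on it of weight $P(s\cdot x+t\cdot y)$. Thus
$$P(s\cdot x+t\cdot y)\le f^\star(w_{x,y}).\tag{3}$$
We use (3) three times.

*First*, let $i_0$ minimize $s_i$. Put
$$\sigma_i=s_i-s_{i_0}\ge0,\qquad S=\sum_i\sigma_i,\qquad S'=\sum_i\iota_i\sigma_i.$$
Take $y=0$, $x_{i_0}=1-k$, and $x_i=1$ for $i\ne i_0$. The right side of (3) is $P-1$, so $S<1$.

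*Second*, take $x=0$, and let $y$ have one entry $1$, one entry $-1$, and zeros elsewhere. The right side is $2P-1$, so $|t_i-t_{i'}|<2$ for all $i,i'$. The $t_i$ therefore take at most $2D$ values. Some set $J$ of $M$ indices has a common value $\tau\in\frac1D\mathbb Z$.

*Third*, choose integers $n_i\in\{\lfloor rM\rfloor,\lceil rM\rceil\}$ with $\sum_in_i=jM$. For $\eta=\pm1$, take $x_i=\eta(n_i-\iota_iM)$, and let $y$ be $\eta$ on $J$ and $0$ elsewhere. Then
$$|x_i|\le M,\qquad \sum_ix_i=0,\qquad q=\eta PM,\qquad \mu_i+\iota_iq=\eta Pn_i.$$
As $0<|q|\le k$, Lemma 9 gives $f^\star(w_{x,y})=g\le P(\eta rM+3)$. On the other hand,
$$s\cdot x+t\cdot y=\sigma\cdot x+\eta\tau M\ge\eta M(rS-S'+\tau)-1.$$
Using (3) with both signs, we get $|(1-S)r-(\tau-S')|\le4/M$. Therefore
$$|(1-S)\theta-(\tau-S')|\le5/M.$$

Now $D(1-S)\in\{1,\dots,D\}$ and $D(\tau-S')\in\mathbb Z$. So one of $\theta,2\theta,\dots,D\theta$ lies within $5D/M$ of an integer. The number $D$ does not depend on $M$, and $M$ is arbitrary. This contradicts the irrationality of $\theta$. ∎

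Lemmas 9 and 10 prove Theorem 8.

## 5 Unconditional Termination of the Max-Plus WFA Learning

Let $V_f$ be the $\mathbb Q$-span of $1$ and the finite values of $f$.

**Theorem 11.** *Let $f=f_A$, where $A$ is any $n$-state WFA over $\mathbb R_{\max}$, and let $N=N_n$. For every equivalence oracle, the hypotheses of Algorithm 1 are faithful, and at every moment the number of queries issued is*
$$O(N^2\log\ell).$$
*Here $\ell\ge2$ bounds the lengths of the counterexamples received so far, and the implied constant is absolute. Moreover:*

1. *With $\mathcal L_{\rm all}$, the algorithm always terminates.*
2. *With $\mathcal L_{\mathbb Q}$, it terminates whenever $A$ is over $\mathbb Q_{\max}$. It runs on a Turing machine and asks membership queries only on counterexamples.*
3. *With $\mathcal L_{\rm lin}$, it handles reals only by addition, comparison and multiplication by rationals. It terminates if and only if $f$ has a WFA over $(V_f)_{\max}$. This includes every $A$ over $\mathbb Q_{\max}$ and, for each placement of the entries $-\infty$, Lebesgue-almost every choice of the other entries.*

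The condition in item 3 is necessary for any learner restricted to those operations. By Theorem 8, "almost every" cannot be replaced by "every".

The proof has four steps.

- **Step 1.** We bound the number of rounds in terms of $\ell$, using the mass of the pool.
- **Step 2.** We show that one correct candidate in the list forces termination.
- **Step 3.** We show that $\mathcal L_{\rm lin}$ almost always contains a correct candidate.
- **Step 4.** We combine these facts.

### 5.1 Step 1: The number of rounds

**Proposition 12.** *While all counterexamples have length at most $\ell$, the algorithm completes $O(N^2\log\ell)$ rounds.*

*Proof.* A round with $|w|>L$ more than doubles $L$, and $L\le2\ell$ throughout. There are at most $\log_2(2\ell)$ such rounds.

Consider a round with $|w|\le L$. The hypothesis in Line 5 was faithful, so $w$ had not been queried. Hence the hypothesis followed the vote on $w$, and $v(w)\ne f(w)$. The sketches that predict $f(w)$ therefore hold at most half of the total mass. Every other sketch is replaced by sketches of at most half its mass in total. So **Update** multiplies the total mass by at most $3/4$.

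A $d$-sketch has been extended at most $N_d$ times. By (1), its mass is at least $(2(\ell+1)^{N_d})^{-N_d}$. For a fixed $d$, the number of updates is thus at most
$$1+N_d\log_{4/3}\bigl(2(\ell+1)^{N_d}\bigr)=O(N_d^2\log\ell).$$

If $d\ge n$, pad $A$ to $d$ states with entries $-\infty$. By Lemma 5, the pool then always contains a sketch that is sound for $A$, so it never becomes empty. Hence $d<2n$ and $N_d\le4N$ throughout. Since $N_{2d}\ge2N_d$, the bounds for the successive values of $d$ sum to $O(N^2\log\ell)$. ∎

### 5.2 Step 2: Reaching a correct candidate

**Proposition 13.** *If some candidate in the list yields a WFA for $f$, then the algorithm terminates.*

*Proof.* Let this candidate have index $i$, and suppose the run is infinite. From some round $t\ge i$ on, the candidate is available. This follows from Line 3, and is immediate for $\mathcal L_{\mathbb Q}$. The candidate is also faithful. In every later round, Line 4 therefore submits a candidate of index at most $i$.

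A rejected candidate is never faithful again, because its counterexample has been queried. So at most $i$ further rounds are possible, a contradiction. ∎

### 5.3 Step 3: Almost all real weights

Fix $n$ and the set $F$ of positions of the finite entries. For $x\in\mathbb R^F$, let $f_x$ be the language of the corresponding WFA.

**Lemma 14.** *For almost every $x\in\mathbb R^F$, there is $x'\in(V_{f_x})^F$ with $f_{x'}=f_x$.*

*Proof.* Call $c$ *tight* for $x$ if $c\in C_n(w)$ and $\langle c,x\rangle=f_x(w)>-\infty$ for some $w$. For a subspace $U\subseteq\mathbb Q^F$, let $X_U$ be the set of those $x$ whose tight vectors span $U$. These are countably many Borel sets, and they partition $\mathbb R^F$. It suffices to treat one of them.

For $x\in X_U$, let $\Pi_x=x+U^\perp$, with the orthogonal complement taken in $\mathbb R^F$. The vectors tight for $x$ have constant weight on $\Pi_x$. So $f_{x'}\ge f_x$ for all $x'\in\Pi_x$, and
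$$K_x:=\{x'\in\Pi_x\mid f_{x'}=f_x\}=\{x'\in\Pi_x\mid f_{x'}\le f_x\}.$$
By (1), the set on the right is convex. It contains $X_U\cap\Pi_x$, because for $x'$ in that set the roles of $x$ and $x'$ can be exchanged.

By Fubini's theorem, for almost every $x\in X_U$ the set $X_U\cap\Pi_x$ has positive measure in $\Pi_x$. (A flat of dimension zero carries counting measure.) For such $x$, the convex set $K_x$ has nonempty interior in $\Pi_x$.

The flat $\Pi_x$ is defined by finitely many equations $\langle c,x'\rangle=f_x(w)$ with integer vectors $c$. Solve them by Gaussian elimination, and give the free variables rational values. This produces a dense subset of $\Pi_x$ with coordinates in $V_{f_x}$. That subset meets $K_x$. ∎

### 5.4 Step 4: Wrapping up

*Proof (of Theorem 11).* Lines 4 and 5 submit only faithful WFAs. A round issues at most five queries, so Proposition 12 gives the bound.

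The list $\mathcal L_{\rm all}$ contains a correct candidate by Theorem 6. The list $\mathcal L_{\mathbb Q}$ contains $A$ if $A$ is over $\mathbb Q_{\max}$. The list $\mathcal L_{\rm lin}$ yields every WFA over $(V_f)_{\max}$. In each case Proposition 13 applies.

With $\mathcal L_{\rm lin}$, all predictions and all entries of hypotheses lie in $(V_f)_{\max}$. This gives the converse in item 3, and Lemma 14 gives its last claim. The statements on effectiveness hold because the pool and the sets $C_d(w)$ are finite, and predictions are computed by linear algebra over $\mathbb Q$. ∎

A learner that is correct on short words forces long counterexamples, so we also want a bound in terms of the target alone. Let $A$ be a WFA over $\mathbb Q_{\max}$ of bit size $b$. Let $\lambda\ge2$ be least such that every inequivalent WFA of bit size at most $b$ differs from $A$ on $\Sigma^{\le\lambda}$.

**Corollary 15.** *With $\mathcal L_{\mathbb Q}$ and shortest counterexamples, the algorithm issues $O(N^2\log\lambda)$ queries in total. If $A$ has no entry $-\infty$, as in [14], this is $O(N^2nb)$.*

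*Proof.* A candidate submitted in Line 4 is no later than $A$ in the list, so its counterexample has length at most $\lambda$.

Suppose $|w|>L$ in Line 5. Then the hypothesis is correct on $\Sigma^{\le L}$, so $A$ also meets the requirement of that line. The hypothesis is therefore no later than $A$, and $|w|\le\lambda$. Thus $L\le2\lambda$ throughout, and we can take $\ell=2\lambda$.

It remains to show $\log\lambda=O(nb)$ when all entries of $A$ are finite. Let $B$ be an inequivalent WFA of bit size at most $b$. After clearing denominators, the finite entries of both are integers in $[-W,W]$, where $W=2^{O(b)}$.

As observed in [14], the coordinates of a max-plus product $\alpha A_{w_1}\cdots A_{w_i}$ then differ by at most $2W$. Subtracting the largest coordinate yields a deterministic WFA for $f_A$, with $R\le(2W+1)^n$ states and finite entries in $[-W,W]$. Negate its finite entries, take the product with $B$, and remove useless states. The result recognizes $f_B-f_A$ with at most $bR$ states.

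Suppose $f_B-f_A$ is positive somewhere. Then the product has a simple path of positive weight or a cycle of weight at least $1$. In the second case, repeat the cycle $O(bRW)$ times. Either way we get a distinguishing word of length $O(b^2R^2W)$.

Otherwise $f_B-f_A\le0$, and we reweight the product as in [12]. Let $p(s)$ be the largest weight of a path from $s$, including its final weight. Add $p(s)$ to the entries that enter $s$, and subtract it from those that leave $s$, counting initial and final entries. Path weights are unchanged, and all entries become nonpositive.

Now $f_B(w)=f_A(w)$ exactly when the nondeterministic automaton formed by the zero entries accepts $w$. Its subset construction reaches at most $R2^b$ sets, since the component coming from $A$ is deterministic. It therefore rejects a word of length at most $R2^b$. ∎

## 6 Lower Bounds on the Number of Queries

**Theorem 16.** *There are constants $n_0$ and $\gamma>0$ with the following property. Let $|\Sigma|\ge3$, $n\ge n_0$, $N=N_n$ and $\ell\ge N^3$. For every deterministic learner of $n$-state WFAs over $\mathbb Z_{\max}$, there are a target and an oracle that force, before any counterexample longer than $\ell$ is returned,*

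1. *at least $\gamma N\log\ell$ queries;*
2. *at least $\gamma N^2\log\ell$ queries, if the learner asks membership queries only on counterexamples.*

Both constructions use a bounded number of states and a large alphabet $\Gamma$. The next lemma trades letters for states.

**Lemma 17 (encoding).** *Let $|\Gamma|\le(|\Sigma|-2)r^2$. There is a partial map $\mathrm{dec}\colon\Sigma^*\to\Gamma^*$ under which each $u\in\Gamma^*$ has a preimage of length at most $2r|u|$. For every $d$-state WFA $A$ over $\Gamma$, the language $f_A\circ\mathrm{dec}$, extended by $-\infty$, has a WFA with $2dr$ states whose finite entries are $0$ or entries of $A$.*

*Proof.* Write $\Sigma=\{t,\#\}\cup\Sigma'$, and name the letters of $\Gamma$ by distinct triples $(\sigma,i,i')\in\Sigma'\times(\mathbb Z/r)^2$.

Decode a block $t^i\sigma t^{i'}\#$ as the letter $(\sigma,i,i')$, if there is such a letter. Extend this to sequences of blocks, ignoring a final suffix in $(t^r)^*$.

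Use states $(q,i,e)$ with $i\in\mathbb Z/r$ and $e\in\{0,1\}$. The transitions are as follows.

- The letter $t$ increments $i$, with weight $0$.
- A letter $\sigma\in\Sigma'$ leads from $(q,i,0)$ to $(q',-i',1)$, with weight $A_{(\sigma,i,i')}(q,q')$.
- The letter $\#$ leads from $(q,0,1)$ to $(q,0,0)$, with weight $0$.

The state $(q,0,0)$ receives the initial and final weights of $q$. All other entries are $-\infty$. ∎

*Proof (of Theorem 16).* We use $O(1)$ states and $O(S)$ letters, so Lemma 17 allows $S=\Theta(N)$ with $r\le n$. Let $m$ be the largest power of two not exceeding $\ell^{1/20}$.

Our counterexamples have length $O(S^2m^3)$ over $\Gamma$. After encoding, their length is $O(N^{5/2}m^3)$, which is at most $\ell$ if $n_0$ is large. Words that do not decode have weight $-\infty$ for all targets. So we may work over $\Gamma$. A correct learner cannot stop while two inequivalent targets fit all its answers.

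**Item 1.** Use the letters $b_1,\dots,b_S,a,u$, and consider the words
$$b_{s_0}\prod_{i=1}^p b_{s_i}a^{L_i}u^{\varepsilon_i}\qquad(p\ge1,\ \varepsilon_i\in\{0,1\}).$$
All other words have weight $-\infty$. For $x\in\{1,\dots,m\}^S$, and with $L_0=-1$, define
$$h_x=\max_{1\le y\le p}\Bigl(-x_{s_0}^2+\sum_{i=1}^y(2x_{s_i}-L_i)+\varepsilon_y\Bigr),$$
$$\Lambda=\sum_{i=1}^p\bigl(|s_i-s_{i-1}|+|L_i-L_{i-1}-2|\bigr),\qquad \kappa=2m^2\Lambda+2m(p-m).$$
The target is $\max(h_x,\kappa,0)$. It needs only $O(1)$ states. For $h_x$, guess $y$. For $\Lambda$, guess the signs and remember those of two consecutive summands, letting the letter $b_s$ carry $s$ in its weights.

If $\Lambda\ge1$, then $\kappa\ge2mp\ge h_x$, and the value does not depend on $x$. If $\Lambda=0$, then all $s_i$ equal one index $s$, and $L_i=2i-1$. In that case
$$h_x=\max_{1\le y\le p}\bigl(\varepsilon_y-(y-x_s)^2\bigr).$$
So $\max(h_x,0)$ equals $\varepsilon_{x_s}$ if $x_s\le p$, and $0$ otherwise.

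Thus the value of every word depends on at most one coordinate of $x$, and it has at most two possibilities. Taking $p=m$ and $\Lambda=0$ realizes any Boolean function of any one coordinate by a word of length $O(m^2)$.

The oracle maintains a product $\prod_sX_s$ of possible targets. On a membership query it keeps the larger part. On an equivalence query it picks $s$ with $|X_s|\ge2$, and a word that splits $X_s$ as evenly as possible. It returns this word and keeps a part on which the hypothesis is wrong.

Each query leaves at least a third of the targets. So at least $S\log_3m=\Omega(N\log\ell)$ queries are needed.

**Item 2.** Give certain letters numerical weights. A *term* is a marker followed by such letters. A *group* is a nonempty sequence of terms followed by an end marker. On a sequence of groups, three states suffice to compute the sum of the heaviest terms of the groups. The states mean "before", "inside" and "after" the chosen term.

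A target is given by digits $d_{s,j}\in\{0,\dots,m-1\}$ for $1\le s,j\le S$. With $\rho=4m$, put
$$\xi_{s,j}=\sum_{i\le j}d_{s,i}\rho^i,\qquad \varphi_{s,j}(y)=2y\,\xi_{s,j}-y^2\rho^j.$$
The weighted letters are

| letter | $X_s$ | $R_j$ | $Z_j$ | $I$ |
|---|---|---|---|---|
| weight | $\xi_{s,S}$ | $-\rho^j$ | $-\sum_s\varphi_{s,j}(d_{s,j})$ | $1$ |

We have $\xi_{s,j}=(d_{s,j}+\eta)\rho^j$ with $0\le\eta\le1/4$. For an integer $y\ne d_{s,j}$, this gives
$$\varphi_{s,j}(d_{s,j})-\varphi_{s,j}(y)=\rho^j\bigl((y-d_{s,j}-\eta)^2-\eta^2\bigr)\ge\rho^j/2\ge1.\tag{4}$$

Suppose all digits $d_{s,i}$ with $i>j$ are fixed. For every choice of the other digits, the term
$$X_s^{2y}\,R_j^{y^2}\prod_{i>j}R_i^{2yd_{s,i}}$$
has weight $\varphi_{s,j}(y)$.

Form a word with one group for each $s$, containing these terms for $0\le y<m$, and one more group containing only $Z_j$. Pick an index $s_0$ and a bit position. In group $s_0$, append $I$ to term $y$ whenever that bit of $y$ is $1$. The word has length $O(S^2m^3)$. By (4), its value is the chosen bit of $d_{s_0,j}$.

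The oracle runs through $j=S,\dots,1$ and through all bits of the digits $d_{s,j}$. On each equivalence query it returns the word for the next bit, and fixes that bit so that the hypothesis is wrong. Every completion of the fixed bits agrees with all answers given. This forces $S^2\log_2m=\Omega(N^2\log\ell)$ queries. ∎

## 7 Conclusions & Future Work

Every max-plus WFA can be learned with faithful hypotheses and $O(N^2\log\ell)$ queries. The learner is effective for all rational weights, including $-\infty$, and for almost all real weights. Some of the remaining targets need weights that no arithmetic on the answers can produce.

Three questions remain. With unrestricted membership queries, our upper and lower bounds differ by a factor of $N$. We do not know whether every integer-valued recognizable language has a WFA with computable weights. Finally, the pool is far too large for practical use, and it would be useful to know when sampling can replace it.

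## A Supplementary Results

### A.1 A Class with $-\infty$ for the Table-Based Algorithm

Call two rows, or two columns, of the Hankel matrix $(f(ps))_{p,s\in\Sigma^*}$ *equivalent* if one is obtained from the other by adding a real constant.

**Proposition 18.** *If there are finitely many classes, $R$ of rows and $C$ of columns, then the algorithm of [14] with principal solutions terminates after at most $R+C-1$ equivalence queries.*

This finiteness is proved in [14] for the class considered there. It also holds, for example, for every language that is $0$ on a regular set and $-\infty$ elsewhere.

*Proof.* We use the notation of [14], writing $H$ for the table with row set $P$ and column set $S$. A closure step adds a row or a column only if it is not a combination of those present. It therefore adds a new class, and the table is closed after finitely many steps.

Let $X_\sigma$ and $Y_\sigma$ be the solutions that witness row- and column-closedness. As in the faithfulness proof of [14], the identity $X_\sigma H=HY_\sigma$ shows that the hypothesis gives $p\sigma s$ the weight
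$$\bigl(H(p,:)\,Y_\sigma\bigr)(s)=f(p\sigma s)\qquad(p\in P,\ s\in S).$$
Processing a counterexample places it in $P\Sigma S$. So the next hypothesis differs from the last.

The $(p,p')$-entry of the principal solution $X_\sigma$ is the minimum of $f(p\sigma s)-f(p's)$ over those $s\in S$ with $f(p's)$ finite. It is $-\infty$ if there is no such $s$. Hence the hypothesis depends only on $P$ and on the column classes that meet $S$. Each counterexample therefore adds a row class or a column class, which can happen at most $R+C-2$ times. ∎

### A.2 Exact Minimization for Integer Weights

Let $\mathbb S$ be $\mathbb Z_{\max}$ or its nonpositive part. The latter is isomorphic to the tropical semiring of [7].

**Lemma 19 (compactness).** *Suppose that for every $t$, some $n$-state WFA $A^{(t)}$ over $\mathbb S$ agrees with $f$ on $\Sigma^{\le t}$. Then $f$ has an $n$-state WFA over $\mathbb S$.*

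*Proof.* We use only that each word has the correct weight for all large $t$. If the entries are bounded above, pass to a subsequence in which each entry is constant or tends to $-\infty$. By (1), the limit recognizes $f$. This settles the nonpositive case.

For $\mathbb Z_{\max}$ we arrange such a bound. By a diagonal argument, assume that each word $w$ of finite weight has one path $\pi_w$ that is optimal for all large $t$. Disable the states that lie on no $\pi_w$. Each word still has the correct weight for large $t$.

For each remaining state $q$, choose some $\pi_w$ through $q$ and cut it there, so that $w=u_qv_q$. Subtract the weight of the first part from all entries that enter $q$, and add it to all entries that leave $q$. The language is unchanged. After this is done for all $q$, the two parts have weights $0$ and $f(u_qv_q)$. For large $t$ it follows that
$$\alpha(q)\le f(v_q)-f(u_qv_q),\qquad \beta(q)\le f(u_q),$$
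$$A_\sigma(q,q')\le f(u_q\sigma v_{q'})-f(u_{q'}v_{q'}).$$
These bounds do not depend on $t$. ∎

**Proposition 20.** *There is an effective learner that returns a minimal WFA over $\mathbb S$ for every target over $\mathbb S$.*

*Proof.* Treat $n=1,2,\dots$ in turn. For $t=1,2,\dots$, query $\Sigma^{\le t}$ and test, as in [7], whether some $n$-state WFA over $\mathbb S$ agrees with the answers. This is decidable in linear integer arithmetic. If there is none, go to $n+1$. Otherwise submit the $t$-th WFA in a fixed enumeration of the $n$-state WFAs over $\mathbb S$.

By Lemma 19, every $n$ below the minimum is eventually abandoned. At the minimum the test always succeeds, and the enumeration reaches a correct WFA. ∎

We claim no query bound for this last learner.
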